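\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{exm}[thm]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Pb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\z}{\mathbf z}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sym}{\operatorname{sym}}
\allowdisplaybreaks
\title{Power laws for the iteration count of the Gauss-Newton method\\ with line search on overdetermined and bilevel systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Optimality conditions of bilevel programs lead to systems of $M$ equations in $N<M$ unknowns. The Gauss-Newton method for such systems is usually analysed under a full rank assumption on the Jacobian. This article drops that assumption and asks how likely a long run is. For $M>N\ge2$, we add a Gaussian quadratic perturbation to an arbitrary $C^2$ system with bounded second derivatives. We count the iterations made in the unit ball before a gradient tolerance is met, from the worst starting point. For the exact (first stationary point), Armijo, and Wolfe line searches, the probability that this count exceeds $k$ has the exact order $k^{-\max\{M-2N+1,\,0\}}$. Its mean is finite if and only if $M\ge 2N+1$, and is polynomially bounded for normalized systems with $M\ge3N$. For smooth systems, exact line search, and a random starting point, the probability is at least of order $k^{-(M-N-1)}$, and we prove that this order is exact when $N=2$. Finally, for any number of upper-level variables and any number $m$ of lower-level variables, we construct an unperturbed bilevel program with a strongly convex least-squares function for which the same lower bound, $k^{1-m}$, holds.

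\section{Introduction}

Our starting point is the bilevel program
\begin{equation}\label{bp}
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad y\in\arg\min_y\{f(x,y):\ g(x,y)\le0\},
\end{equation}
with $x\in\R^n$ and $y\in\R^m$. Under partial calmness \cite{YZ}, full convexity of the lower level, and standard regularity conditions, Fliege, Tin, and Zemkoho \cite{FTZ} write its optimality conditions as a system with $m$ more equations than unknowns. They solve it by the Gauss-Newton method. Their central theoretical concern is the column rank of the Jacobian, which they show to be full at a solution under suitable assumptions. Away from solutions there is no such guarantee. They report singularity on 38 of their 124 test problems and propose the Moore-Penrose inverse as a remedy.

This suggests a question about any system $r(z)=0$ with $r:\R^N\to\R^M$ and surplus $m=M-N\ge1$. The rank-deficient $M\times N$ matrices have codimension $m+1$, so every surplus equation makes a bad Jacobian rarer. How much does the Gauss-Newton method gain from this? We study the question for the classical globalization of the method by a line search \cite{Hartley,Fletcher,NW}.

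Several earlier results bear on it. If the smallest singular value of the Jacobian stays above $\sigma>0$, the usual descent argument \cite{NW} reaches gradient norm $\epsilon$ in $O(\sigma^{-2}\epsilon^{-2})$ iterations. Without such a bound the method can fail. For square systems this was shown by Powell \cite{Powell} and analysed by Byrd, Marazzi, and Nocedal \cite{BMN}, and Mascarenhas \cite{Masc} gives a divergent example with $M=N=7$. Complexity bounds are available for regularized methods, which use different directions; see \cite{UY,YG}, and \cite{TZ} for a regularized method in bilevel optimization. On the qualitative side, Whitney showed that generic maps have full rank everywhere when $M\ge2N$ \cite{W36}, while stable singular points appear when $M=2N-1$ \cite{W44}. For a single randomly perturbed matrix, the tail of the condition number decays with exponent $m+1$ \cite{BC}. To our knowledge, the distribution of the number of Gauss-Newton iterations has not been determined in these settings.

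We use smoothed analysis in the sense of Spielman and Teng \cite{ST}. A normalized $C^2$ system with $M>N\ge2$ receives a Gaussian quadratic perturbation of size $\eta$. Let $T^*$ be the number of iterations made in the unit ball, from the worst starting point. Our main result, Theorems \ref{upper} and \ref{lower}, states that for every such system and each of the three standard line searches,
\begin{equation}\label{law}
\Pb(T^*>k)\asymp k^{-\max\{M-2N+1,\,0\}}.
\end{equation}
For $M\ge3N$ we obtain $\E T^*=O(M\eta^{-6}\epsilon^{-2})$, with neither a rank assumption nor regularization. Inserting the tail of $\sigma^{-1}$ into the usual bound would give only half the exponent in \eqref{law}. The improvement comes from showing that nearly singular points are unlikely to occupy many levels of the least-squares function.

Bilevel systems always have $M<2N$, where \eqref{law} gives no decay. We therefore also study random starting points, for smooth systems and exact line search. Theorem \ref{passage} gives explicit conditions under which the time needed to pass a singular point has a tail of exact order $k^{1-m}$. This exponent is smaller by two than that of the condition number, because the iteration carries starting points towards the singular set. Corollary \ref{random} transfers the lower bound to the perturbation model, where it is sharp for $N=2$. Theorem \ref{bilevel} realizes it on bilevel programs that satisfy the hypotheses of the local theory in \cite{FTZ}. On these programs, the method fails from an open set if $m=1$ and has an infinite expected iteration count if $m=2$. For $N\ge3$ we do not prove a matching global upper bound for random starting points.

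\section{Equation reformulation and perturbation model}

With a penalty parameter $\lambda>0$, multipliers $u,v,w$, and the Fischer-Burmeister function $\phi_{FB}$ applied componentwise, the system of \cite{FTZ} is
\begin{equation}\label{ups}
\Upsilon^\lambda:=\begin{pmatrix}\nabla F+\nabla g^T(u-\lambda w)+\nabla G^Tv\\ \nabla_yf+\nabla_yg^Tw\\ \phi_{FB}(u,-g)\\ \phi_{FB}(v,-G)\\ \phi_{FB}(w,-g)\end{pmatrix}=0 .
\end{equation}
Without constraints it reduces to $\Upsilon:=(\nabla F,\nabla_yf)=0$, for which $N=n+m$ and $M=n+2m$. The multipliers play no further role below.

For a general $C^2$ map $r:\R^N\to\R^M$ with $M>N\ge2$, put
\[
J:=\nabla r,\qquad \Phi:=\tfrac12\|r\|^2,\qquad m:=M-N,\qquad a:=M-2N+1 .
\]
Let $\sigma(z)$ be the smallest singular value of $J(z)$, let $J^+$ be the Moore-Penrose inverse, and let $\B$ be the closed unit ball of $\R^N$. Smooth means $C^\infty$, and $\mathbf e_i$ denotes a coordinate vector.

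\begin{alg}[Gauss-Newton method with line search]\label{alg}\ \\
\textbf{Step 0}: Choose $\epsilon>0$, $z^0$, and one of the rules below. Set $k:=0$.\\
\textbf{Step 1}: If $\|\nabla\Phi(z^k)\|\le\epsilon$, stop.\\
\textbf{Step 2}: Set $d^k:=-J(z^k)^+r(z^k)$ and $\psi(t):=\Phi(z^k+td^k)$. Choose $t_k>0$ by the rule, and stop if there is no such step size.\\
\textbf{Step 3}: Set $z^{k+1}:=z^k+t_kd^k$, $k:=k+1$, and return to Step 1.
\end{alg}

For constants $0<\beta<1$ and $0<c_1<c_2<1$, the rules are as follows.
\begin{itemize}
\item[(E)] Exact: $t_k$ is the smallest positive zero of $\psi'$.
\item[(A)] Armijo: $t_k$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\psi(t)\le\psi(0)+c_1t\psi'(0)$.
\item[(W)] Wolfe: $t_k$ is any $t$ with $\psi(t)\le\psi(0)+c_1t\psi'(0)$ and $\psi'(t)\ge c_2\psi'(0)$.
\end{itemize}
Let $T$ be the number of steps of a run that are taken from points $z^k\in\B$. This is the whole iteration count whenever the initial sublevel set lies in $\B$. Let $T^*$ be the supremum of $T$ over all starting points and all step sizes allowed by the rule.

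To define the perturbation, fix $0<\eta\le1$ and a $C^2$ map $r^0$ with
\begin{equation}\label{norm}
\|r^0(0)\|\le1,\qquad \|\nabla r^0(0)\|\le1,\qquad \|\nabla^2r^0(z)\|\le1\quad\text{for all }z\in\R^N,
\end{equation}
where derivatives carry operator norms. Set
\begin{equation}\label{model}
r:=r^0+\eta P,\qquad P_i(z):=A_i+\sum_jA_{ij}z_j+\frac12\sum_{j,l}A_{ijl}z_jz_l,\quad i=1,\dots,M .
\end{equation}
The coefficients are independent centred Gaussians of variance $1/M$. We collect them in a matrix $A$ with $M$ rows. Multiplying $r$ by a positive constant changes neither the directions nor the step sizes, so every system with bounded second derivatives can be normalized in this way. The event $\{T^*>k\}$ is a countable union of projections of Borel sets and is thus Lebesgue measurable.

\section{Upper bound under random perturbations}

In this section, $c$ and $C$ denote positive constants that depend only on $\beta,c_1,c_2$.

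\subsection{Counting iterations by levels of $\Phi$}

Let $\Lambda>0$ bound $\|r\|$, $\|J\|$, and $\|\nabla^2r\|$ on $2\B$. For $0<\delta\le1$, let $\mathcal N_\delta$ be the largest number of points of $\{z\in\B:\sigma(z)\le\Lambda\delta\}$ whose values of $\Phi$ differ pairwise by at least $4\Lambda^2\delta$.

\begin{lem}\label{levels}
For each of the three rules, $T^*\le C\Lambda^4\epsilon^{-2}\mathcal S$, where $\mathcal S:=\sum_{j\ge0}2^j\mathcal N_{2^{-j}}$.
\end{lem}
\begin{proof}
If $\sigma$ vanishes somewhere in $\B$, then $\mathcal S=\infty$. Otherwise consider a step from $z\in\B$, and write $\sigma=\sigma(z)$. The normal equations give $\nabla\Phi=-J^TJd$, and hence
\[
\psi'(0)=-\|Jd\|^2,\qquad \epsilon/\Lambda<\|Jd\|\le\Lambda,\qquad \|d\|\le\|Jd\|/\sigma .
\]
Put $t_*:=\sigma^2/(2\Lambda^2)\le1/2$. For $0\le t\le t_*$ the point $z+td$ lies in $2\B$, where $\|\nabla^2\Phi\|\le2\Lambda^2$. Therefore
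\[
\psi'(t)\le-\|Jd\|^2(1-t/t_*)\qquad\text{for }0\le t\le t_* .
\]
The step size is thus at least $t_*$ under (E), at least $\beta(1-c_1)t_*$ under (A), and at least $(1-c_2)t_*$ under (W). Under (E), $\psi$ decreases up to the chosen step size, and the other rules impose sufficient decrease. In all cases the step lowers $\Phi$ by at least $c\,t_*\|Jd\|^2\ge c\sigma^2\epsilon^2/(2\Lambda^4)$.

Now take $\delta=2^{-j}$ and consider the steps with $\delta/2<\sigma/\Lambda\le\delta$. By maximality of $\mathcal N_\delta$, their initial values of $\Phi$ lie in $\mathcal N_\delta$ intervals of length $8\Lambda^2\delta$. Since $\Phi$ decreases along the whole run, each interval accounts for at most $1+C\Lambda^4/(\delta\epsilon^2)$ of these steps. The term $1$ can be absorbed because $\epsilon<\Lambda^2$. Summing over $j$ gives the claim.
\end{proof}

\subsection{Nearly singular Jacobians and the tail estimate}

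For the model \eqref{model}, let $\|P\|_*$ be the largest value of $\|P\|$, $\|\nabla P\|$, and $\|\nabla^2P\|$ on $2\B$. By \eqref{norm}, we can take $\Lambda:=5+\|P\|_*$. Let $\mathcal X$ be the set of pairs $(z,e)$, where $z\in\B$ and $e$ is a unit vector defined up to sign. We give $\mathcal X$ the distance $\max\{\|z-z'\|,\angle(e,e')\}$, with the angle between lines.

\begin{lem}\label{small}
For $s>0$ and points $(z,e),(z',e')\in\mathcal X$ at distance $\Delta>0$,
\begin{align*}
\E\big[\Lambda^{7M}\,\mathbf 1\{\|J(z)e\|\le s\}\big]&\le C^M(s/\eta)^M,\\
\E\big[\Lambda^{7M}\,\mathbf 1\{\|J(z)e\|\le s,\ \|J(z')e'\|\le s\}\big]&\le C^M(s/\eta)^{2M}\Delta^{-M}.
\end{align*}
\end{lem}
\begin{proof}
Up to an absolute factor, $\|P\|_*$ is bounded by the sum of the operator norms of the arrays $(A_i)$, $(A_{ij})$, $(A_{ijl})$. In particular, it is at most $C$ times the Frobenius norm of $A$. Using $\frac16$-nets of the unit spheres, each operator norm is at most twice the largest modulus of at most $13^{3M}$ centred Gaussians of variance $1/M$. Such a Gaussian has absolute moment of order $7M$ at most $7^{7M/2}$. Hence
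\begin{equation}\label{mom}
\E\|P\|_*^{7M}\le C^M .
\end{equation}

We have $J(z)e=\nabla r^0(z)e+\eta A\phi$ with $\phi:=(0,e,\sym(ze^T))$ and $\|\phi\|\ge1$. Define $\phi'$ in the same way from $(z',e')$. For a scalar $\theta$, let $\Delta_1,\Delta_2$ be the Euclidean norms of the last two blocks of $\phi'-\theta\phi$. Then $\Delta_1\ge\sin\angle(e,e')$ and
\[
\|z'-z\|/\sqrt2\le\|\sym((z'-z)e'^T)\|_F\le\Delta_2+\|z\|\Delta_1\le\sqrt2\,\|\phi'-\theta\phi\| .
\]
So the distance from $\phi'$ to the line $\R\phi$ is at least $\Delta/2$.

Let $\phi_1,\phi_2$ be the Gram-Schmidt orthonormalization of $\phi,\phi'$, and put $g_i:=A\phi_i$. The event in the second estimate depends only on $(g_1,g_2)$. It confines $g_1$ to a ball of radius $s/\eta$ and, given $g_1$, it confines $g_2$ to a ball of radius $2s/(\eta\Delta)$. The resulting subset of $\R^{2M}$ has volume at most $(C/M)^M(s/\eta)^{2M}\Delta^{-M}$.

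The matrix $A-g_1\phi_1^T-g_2\phi_2^T$ is independent of $(g_1,g_2)$. It is a conditional expectation of $A$, so its polynomial also satisfies \eqref{mom}, by Jensen's inequality. Thus
\[
\E[\Lambda^{7M}\mid g_1,g_2]\le C^M(1+\|g_1\|+\|g_2\|)^{7M}.
\]
The product of this bound with the density $(M/2\pi)^M\exp(-M(\|g_1\|^2+\|g_2\|^2)/2)$ is at most $(CM)^M$. Integration proves the second estimate. The first follows in the same way from $g_1$ alone.
\end{proof}

\begin{thm}\label{upper}
Let $M\ge2N$ and let $r$ be given by \eqref{norm}--\eqref{model}. For each of the rules (E), (A), (W) and all $k>0$,
\[
\Pb(T^*>k)\le\Big(\frac C{\eta^2}\Big)^{M}\Big(\frac a{\epsilon^2k}\Big)^{a}.
\]
If $a\ge2$, then $\E T^*\le2a\,(C/\eta^2)^{M/a}\epsilon^{-2}$. In particular, $\E T^*\le CM\eta^{-6}\epsilon^{-2}$ when $M\ge3N$.
\end{thm}
\begin{proof}
For $R\in\{1,2,4,\dots\}$, let $\mathcal E_R$ be the event $R/2<\Lambda\le R$. We first show that
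\begin{equation}\label{count}
\Pb(\mathcal N_\delta\ge l,\ \mathcal E_R)\le\Gamma\,\delta^a\,l^{-a-2}\quad\text{for }l\ge1,\qquad\text{where }\Gamma:=(C/\eta^2)^MR^{-5M}.
\end{equation}
It suffices to treat integers $l$. Fix a maximal $\delta$-separated subset $\mathcal X_\delta$ of $\mathcal X$. By volume comparison in the product of $\R^N$ and projective space, a ball of radius $\varrho\ge\delta$ contains at most $(3\varrho/\delta)^{2N-1}$ of its points. In particular, $|\mathcal X_\delta|\le(6/\delta)^{2N-1}$. Call $(z,e)\in\mathcal X_\delta$ \emph{marked} if $\|J(z)e\|\le3R\delta$. On $\mathcal E_R$, every $z\in\B$ with $\sigma(z)\le\Lambda\delta$, paired with a least singular vector, lies within $\delta$ of a marked point. The first estimate of Lemma \ref{small} and a union bound give \eqref{count} for $l=1$.

Suppose now that $\mathcal N_\delta\ge l\ge2$ on $\mathcal E_R$. Order $l$ of the corresponding points by their values of $\Phi$. Since $\Phi$ is $\Lambda^2$-Lipschitz on $\B$, they satisfy $\|z_i-z_j\|\ge4\delta|i-j|$. The associated marked points are distinct and at distances at least $2\delta|i-j|$. Hence at least $l^2/5$ ordered pairs of marked points are at distance at least $l\delta$. Group the pairs of $\mathcal X_\delta$ by distances in $[2^il\delta,2^{i+1}l\delta)$. By Lemma \ref{small}, the expected number of such marked pairs, counted on $\mathcal E_R$, is at most
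\[
\frac{C^M}{R^{7M}}\Big(\frac{R\delta}\eta\Big)^{2M}\Big(\frac6\delta\Big)^{2N-1}\sum_{i\ge0}\frac{(6\cdot2^il)^{2N-1}}{(2^il\delta)^M}\le\Big(\frac C{\eta^2}\Big)^MR^{-5M}\delta^al^{-a}.
\]
Here we used $a\ge1$. Markov's inequality gives \eqref{count}.

Next fix an integer $j\ge0$. By \eqref{count}, outside a subset of $\mathcal E_R$ of probability at most
\[
\Gamma\sum_{i=0}^j2^{(i-j)a}2^{-i(a+1)}\le2\Gamma\,2^{-ja},
\]
we have $\mathcal N_{2^{i-j}}<2^{i(a+1)/(a+2)}$ for all $0\le i\le j$. The case $i=0$ says that $\mathcal N_\delta=0$ for all $\delta\le2^{-j}$. It follows that
\[
\mathcal S\le2^j\sum_{i\ge1}2^{-i/(a+2)}\le5a\,2^j .
\]
Consequently $\Pb(\mathcal S>s,\ \mathcal E_R)\le2\Gamma(10a/s)^a$ for $s\ge5a$. This also holds for $0<s<5a$, by \eqref{count} with $\delta=l=1$.

By Lemma \ref{levels}, on $\mathcal E_R$ the inequality $T^*>k$ implies $\mathcal S>\epsilon^2k/(CR^4)$. Since $a\le M$, we have $\sum_RR^{4a-5M}\le2$, and summation over $R$ proves the tail bound. Integrating the minimum of that bound and $1$ gives the bound on the mean. Finally, $M\ge3N$ implies $a\ge2$ and $M/a\le3$.
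\end{proof}

\section{Lower bound for the worst starting point}

From now on, constants may depend on all the data, but not on $k$ or on the small scales introduced in the proofs.

\subsection{The Gauss-Newton step near a singular point}\label{split}

We allow $r$ to depend on a finite-dimensional parameter $A$, which may be absent, and write $\z=(z,A)$. The algorithm leaves $A$ fixed. The symbol $\nabla$ differentiates in $z$, while $D$ differentiates in $\z$. Vectors of $\R^N$ are given zero $A$-component.

Let $r$ be $C^2$ and let $J(\bar\z)$ have rank $N-1$. Near $\bar\z$, the least eigenvalue of $J^TJ$ is simple and has a $C^1$ unit eigenvector $e$. Define
\[
\xi:=Je,\qquad\gamma:=r^T\xi,\qquad X:=\arg\min_{X\perp e}\|r+JX\|,\qquad\alpha:=\|JX\|,\qquad W:=(Je^\perp)^\perp,
\]
and let $\Pi$ be the orthogonal projector onto $W$. The space $W$ has dimension $m+1$ and contains $\xi$. Near $\bar\z$, the fixed projector $\bar\Pi:=\Pi(\bar\z)$ is injective on $W$. So the singular set is $\Sigma:=\{\xi=0\}=\{\bar\Pi\xi=0\}$. At points of $\Sigma$, put
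\begin{equation}\label{inv}
L:=D\xi,\quad q:=Le,\quad\rho:=\Pi r,\quad b:=\rho^Tq,\quad h:=e^T\nabla^2\Phi\,e,\quad\varkappa:=J^+\nabla^2r(e,e).
\end{equation}
Differentiating $\xi=\Pi\xi$ and $\xi=Je$, and using $\|e\|=1$, we find that on $\Sigma$
\begin{equation}\label{der}
L=\Pi\,(DJ[\,\cdot\,])e,\qquad D\gamma=\rho^TL,\qquad (De)e=-\varkappa .
\end{equation}

\begin{lem}\label{step}
Suppose that $h(\bar\z)>0$. At a point with $\gamma\neq0$, put $\nu:=-\|\xi\|^2/\gamma$. A Gauss-Newton step of size $t$ from this point equals $s(e+\nu X)$, where $t=s\nu$. If $(\z,\nu)$ is close to $(\bar\z,0)$, rule (E) gives
\begin{equation}\label{exact}
s=s^*:=-\frac{\gamma^2+\alpha^2\|\xi\|^2}{\gamma\,\tilde h(\z,\nu)} .
\end{equation}
Here $\tilde h$ is continuous, is smooth if $r$ is smooth, and equals $h$ on $\Sigma\times\{0\}$. For $s=\theta s^*$ with bounded $\theta>0$, as $(\z,\nu)\to(\bar\z,0)$,
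\begin{equation}\label{ratios}
\frac{\psi(t)-\psi(0)}{t\psi'(0)}=1-\frac\theta2+o(1),\qquad\frac{\psi'(t)}{\psi'(0)}=1-\theta+o(1).
\end{equation}
\end{lem}
\begin{proof}
Since $\xi\perp Je^\perp$, the linear least-squares problem splits, and $d=X-\gamma e/\|\xi\|^2=(e+\nu X)/\nu$. Treat $\nu$ as an independent variable for a moment. The function $s\mapsto\Phi(z+s(e+\nu X))$ has derivative $\gamma-\nu\alpha^2$ at $0$. Its second derivative tends to $h(\bar\z)>0$ as $(\z,\nu,s)\to(\bar\z,0,0)$. By the implicit function theorem, it has a unique critical point $s^*$ near $0$. Let $\tilde h$ be the average of the second derivative between $0$ and $s^*$. Then $s^*=-(\gamma-\nu\alpha^2)/\tilde h$. Substituting the value of $\nu$ gives \eqref{exact} and $s^*\nu>0$. Taylor's formula gives \eqref{ratios}.
\end{proof}

\begin{exm}\label{ex}
Let $l:=\min\{m+1,N\}\ge2$ and $\bar\alpha>0$. Consider
\[
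p(z):=(1+z_1^2,\ z_1z_2,\dots,z_1z_l,\ \underbrace{0,\dots,0}_{m+1-l},\ z_2-\bar\alpha,\ z_3,\dots,z_N)\in\R^M .
\]
At $z=0$ we have $e=\mathbf e_1$, $W=\R^{m+1}\times\{0\}$, $\rho=\mathbf e_1$, $q=2\mathbf e_1$, $b=h=2$, $\varkappa=0$, $X=\bar\alpha\mathbf e_2$, and $\alpha=\|\nabla\Phi\|=\bar\alpha$. The map $L$ has rank $l$, and $L\mathbf e_2=\mathbf e_2$.

For every $r^0$ and $R_0>0$, there is a value $\bar A$ in \eqref{model} for which $r$ and $R_0p$ agree to second order at $0$. In that family, $L$ maps onto $W$ at $\bar\z=(0,\bar A)$, because the linear coefficients change $J(0)$ arbitrarily.
\end{exm}

\subsection{Sharpness of the exponent}

\begin{thm}\label{lower}
Let $M>N\ge2$ and $\epsilon>0$, and let $r$ be given by \eqref{norm}--\eqref{model}. For each of the rules (E), (A), (W), there is $c>0$ such that
\[
\Pb(T^*>k)\ge c\,k^{-\max\{a,0\}}\qquad\text{for all }k\ge1 .
\]
Together with Theorem \ref{upper}, this proves \eqref{law}. In particular, $\E T^*<\infty$ if and only if $M\ge2N+1$.
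\end{thm}
\begin{proof}
Choose $\theta=1$ for (E), any $\theta\in(2\beta(1-c_1),2(1-c_1))$ for (A), and $\theta=1-c_1$ for (W). Define $\bar\alpha$ by $\theta=2/(1+4\bar\alpha^2)$. Take $\bar\z$ from Example \ref{ex}, with $R_0^2\bar\alpha>\epsilon$, so that the stopping test fails near $\bar\z$. To compute the steps we replace $r$ by $r/R_0$.

The function $s\mapsto\frac12\|p(s\mathbf e_1)\|^2$ has second derivative $2+6s^2$. For $A$ near $\bar A$, \eqref{norm} shows that the value and first derivative of $r-p$ at $0$, and its second derivative everywhere, have norm at most $3/R_0$. Fix $R_0$ large. Then, for $(\z,e')$ near $(\bar\z,\mathbf e_1)$, the second derivative of $s\mapsto\Phi(z+se')$ differs from $2+6s^2$ by at most $1+s^2$ on all of $\R$. So $\Phi$ is convex on every search line used below.

Let $\delta>0$ be small with $\frac{16}3\delta^2\in\{\beta,\beta^2,\dots\}$. Put $w_*:=1/\sqrt3$ and $\hat\xi(w):=2w\mathbf e_1+2\mathbf e_2$. Suppose that $\z=\bar\z+o(1)$ and $\xi/\delta=\hat\xi(w)+o(1)$, with $|w|$ near $w_*$. Then $\gamma/\delta=2w+o(1)$ and $\nu=O(\delta)$. By Lemma \ref{step}, the exact step and the step of size $t=\frac{16}3\delta^2$ satisfy, respectively,
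\[
\frac{s^*}\delta=-\frac{w^2+\bar\alpha^2(1+w^2)}w+o(1),\qquad\frac s\delta=-\frac{8w}{3(1+w^2)}+o(1).
\]
At $w=\pm w_*$, the ratio $s/s^*$ tends to $\theta$. By \eqref{ratios}, the step size $t$ is therefore admissible under (W). Under (A), $t$ passes the test and $t/\beta$ fails it. By convexity all larger step sizes fail too, so (A) selects $t$. Thus the algorithm can take a step with $w+s/\delta=\mathcal T(w)+o(1)$, where
\[
\mathcal T(w):=-\frac14\Big(w+\frac1w\Big)\ \text{ for (E)},\qquad\mathcal T(w):=w-\frac{8w}{3(1+w^2)}\ \text{ for (A) and (W)}.
\]
In both cases $\mathcal T(\pm w_*)=\mp w_*$. The derivative at these points is $1/2$ in the first case and $0$ in the second. Fix a small compact neighbourhood $\mathcal I$ of $\{\pm w_*\}$ that $\mathcal T$ maps into its interior and on which the statements about step sizes hold.

For small $\kappa>0$, define
\[
\mathcal Z_\delta:=\{\z:\ \|\z-\bar\z\|<\kappa,\ \ \|\bar\Pi\xi(\z)/\delta-\hat\xi(w_*)\|<\kappa\}.
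\]
Start in $\mathcal Z_\delta$, and put $w_0:=w_*$ and $w_{k+1}:=w_k+s_k/\delta$. We claim that, for $k\le\kappa/\delta$,
\[
w_k\in\mathcal I,\qquad\|z^k-z^0-\delta(w_k-w_*)e(\z^0)\|\le Ck\delta^2,
\]
with $C$ independent of small $\kappa$ and $\delta$. Suppose this holds for $k$. Then $z^k-z^0=O(\delta)$. Since $\xi$ is $C^1$, we get $\xi(\z^k)/\delta=\hat\xi(w_k)+o(1)$, uniformly as $\kappa,\delta\to0$. Hence $w_{k+1}\in\mathcal I$. Moreover, the step is $s_k(e(\z^k)+\nu X)=s_ke(\z^0)+O(\delta^2)$. This proves the claim by induction. We now fix $\kappa$. Every $A$ in the projection of $\mathcal Z_\delta$ then has $T^*\ge\kappa/\delta$.

The map $\bar\Pi\xi$ is a submersion vanishing at $\bar\z$, so $\vol\mathcal Z_\delta\ge c\delta^{m+1}$. Its derivative in $z$ has rank $l$ at $\bar\z$. Thus $l$ of its components, together with $A$ and $N-l$ components of $z$, are local coordinates. It follows that each section of $\mathcal Z_\delta$ with fixed $A$ has volume at most $C\delta^l$. By Fubini's theorem, the projection has measure at least $c\delta^{m+1-l}=c\delta^{\max\{a,0\}}$. The Gaussian density is bounded below near $\bar A$. For large $k$, choose an allowed $\delta$ of order $1/k$ with $\kappa/\delta>k$. Smaller $k$ are covered by monotonicity.
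\end{proof}

\section{Exact line search from a random starting point}

The starting points used above lie within $O(1/k)$ of $\Sigma$. We now show that delays of length $k$ also arise from starting points at a fixed distance, and we measure how often.

\subsection{Passage through a singular point}

With the notation of Subsection \ref{split}, define on $\Sigma$
\[
\vartheta:=\frac{\alpha^2\|q\|^2+b^2}{hb},\qquad Y:=(2h-b)X+\alpha^2\varkappa .
\]

\begin{asm}\label{asm}
The map $r$ is smooth, $J(\bar\z)$ has rank $N-1$, and the following hold at $\bar\z$:
\begin{itemize}
\item[(i)] $L$ maps onto $W$;
\item[(ii)] $\alpha,b,h>0$ and $1+4\sin^2\angle(\rho,q)<\vartheta<2$;
\item[(iii)] $LY\notin\R q$.
\end{itemize}
\end{asm}

Without parameters, (i) describes Whitney's cross-cap singularity. Condition (ii) will produce a stable zigzag, similar to the one Akaike \cite{Akaike} found for steepest descent. Condition (iii) makes the zigzag drift towards $\Sigma$. After a blow-up, the drift is governed by a degenerate fixed point of the kind studied by McGehee \cite{McG}. We prove the estimates we need directly.

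\begin{thm}\label{passage}
Let Assumption \ref{asm} hold, and run Algorithm \ref{alg} with rule (E) and tolerance $\epsilon=0$. There is $\delta_0>0$ such that every neighbourhood $V$ of $\bar\z$ contains a nonempty open set $O$ with the following property. If $K(\z^0)\le\infty$ is the number of steps made before $\Phi<\Phi(\bar\z)-\delta_0$, then
\[
c\,k^{1-m}\le\vol\{\z^0\in O:\ K(\z^0)>k\}\le C\,k^{1-m}\qquad\text{for all }k\ge1 .
\]
The lower bound also holds for the set of $\z^0\in O$ with $\z^0,\dots,\z^k\in V$. If $m=1$, every run from $O$ stays in $V$, has full-rank Jacobians, and converges to a nonstationary point of $\Sigma$.
\end{thm}

\begin{proof}
\emph{Step 1: coordinates.} By (i), $\Sigma$ is a manifold of codimension $m+1$ with tangent space $\ker L$. Let $I$ be a local submersion whose fibres are the integral curves of $e$. Put $v:=\gamma/(D\gamma\,e)$. On $\Sigma$ we have $v=0$ and $Dv=\rho^TL/b$, by \eqref{der}. Hence $(I,v)$ are local coordinates, and $I(\Sigma)$ is a submanifold of codimension $m$. By (iii), the vector field $DI\,Y$ along $I(\Sigma)$ is nowhere tangent to it. We can therefore choose $I=(\tau,Z,U)$, with $\tau\in\R$ and $Z\in\R^{m-1}$, so that
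\[
I(\bar\z)=0,\qquad\Sigma=\{\tau=0,\ Z=0,\ v=0\},\qquad DI\,Y=(-1,0,0)\ \text{ on }\Sigma .
\]
Write $(\tau,Z)=\varrho\,\mathbf n$ with $\|\mathbf n\|=1$, and $v=\varrho w$. The quotient $\xi/\varrho$ extends smoothly to $\varrho=0$, with value $\xi_0+wq$. Here $\xi_0=\xi_0(\mathbf n,U)$ is the image under $L$ of a vector tangent to $\{v=0\}$ but not to $\Sigma$. Thus $\xi_0\ne0$ and $\xi_0\perp\rho$. At $\varrho=0$, the quantities in \eqref{inv} are evaluated at the point of $\Sigma$ with coordinate $U$.

Let $w$ stay in a compact set that excludes $0$. By Lemma \ref{step}, $s/\varrho$ and $t/\varrho^2$ also extend smoothly to $\varrho=0$, with values
\[
\hat s=-\vartheta w-2\mu_1-\frac{\mu_2}w,\qquad\hat t=-\hat s\,\frac{\|\xi_0+wq\|^2}{bw},\qquad\text{where }\ \mu_1:=\frac{\alpha^2\xi_0^Tq}{hb},\quad\mu_2:=\frac{\alpha^2\|\xi_0\|^2}{hb}.
\]
Differentiating $DI\,e=0$ and using \eqref{der} gives $D^2I(e,e)=DI\,\varkappa$ on $\Sigma$. By Taylor's formula with integral remainder, one step changes $I$ by $\varrho^2$ times a smooth function whose value at $\varrho=0$ is
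\begin{equation}\label{drift}
DI\big(\hat tX+\tfrac12\hat s^2\varkappa\big).
\end{equation}
It changes $v$ by $\varrho$ times a smooth function with value $\hat s$ at $\varrho=0$. So one step is a smooth map in the variables $(\varrho,\mathbf n,U,w)$. At $\varrho=0$ it fixes $(\mathbf n,U)$ and sends $w$ to $\mathcal T(w):=(1-\vartheta)w-2\mu_1-\mu_2/w$.

\emph{Step 2: the zigzag and its drift.} Define $w_-<0<w_+$ by
\[
w_++w_-=-\frac{2\mu_1}{\vartheta-1},\qquad w_+w_-=-\frac{\mu_2}{2-\vartheta}.
\]
Substitution gives $\mathcal T(w_\pm)=w_\mp$ and $\mathcal T'(w_\pm)=1-\vartheta-(2-\vartheta)w_\mp/w_\pm$. Hence
\[
\mathcal T'(w_+)\mathcal T'(w_-)=(3-2\vartheta)^2-\frac{4(2-\vartheta)^2\mu_1^2}{(\vartheta-1)\mu_2}.
\]
Since $\xi_0\perp\rho$, we have $\mu_1^2\le\vartheta\mu_2\sin^2\angle(\rho,q)$. Also $\vartheta(2-\vartheta)^2\le1$. By (ii), the product therefore lies in $(-1,1)$.

Both steps of the cycle have $|\hat s|=\ell:=w_+-w_-$, and their values of $\hat t$ add up to
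\[
\frac{\ell^2}b\Big(\|q\|^2-\frac{\|\xi_0\|^2}{w_+w_-}\Big)=\frac{\ell^2(2h-b)}{\alpha^2}.
\]
So the two vectors \eqref{drift} add up to $(\ell^2/\alpha^2)DI\,Y$. With $\omega:=w-w_+(\mathbf n,U)$, two steps take the form
\begin{equation}\label{nf}
\tau'=\tau-\varrho^2\mathsf A,\qquad(Z',U')=(Z,U)+\varrho^2\mathsf B,\qquad\omega'=\mathsf C .
\end{equation}
The functions $\mathsf A,\mathsf B,\mathsf C$ are smooth in $(\varrho,\mathbf n,U,\omega)$. At $\varrho=\omega=0$ they satisfy $\mathsf A>0$, $\mathsf B=0$, $\mathsf C=0$, and $|\partial_\omega\mathsf C|<1$. Subscripts will now count double steps.

\emph{Step 3: a region and a sector.} For small $\varrho,U,\omega$ we have $|\partial_\omega\mathsf C|\le\lambda_0<1$ and $|\mathsf C|\le\lambda_0|\omega|+C_0\varrho$. Put $H:=4C_0/(1-\lambda_0)$. We choose small positive numbers $\kappa$, $\delta_1$, $\tau_*$, in this order. In the region
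\[
\mathcal R:=\{0<\varrho\le\delta_1,\ \|U\|\le\delta_1,\ |\omega|\le H\varrho\},
\]
formula \eqref{nf} gives
\begin{equation}\label{basic}
c\varrho^2\le\tau-\tau'\le C\varrho^2,\qquad\|(Z',U')-(Z,U)\|\le C\varrho^3,\qquad|\omega'|\le H\varrho' .
\end{equation}
An exact step lowers $\Phi$ by at least $cs^2$. So a double step from $\mathcal R$ lowers it by at least a constant multiple of $\varrho^2$, and hence of $\|I'-I\|$. A run can leave $\mathcal R$ only by reaching $\|I\|>\delta_1$. Thus there is $\delta_0>0$ such that a run starting in $\mathcal R$ with $\|I\|\le\delta_1/2$ has lowered $\Phi$ by $2\delta_0$ when it leaves.

Define
\begin{align*}
\mathcal C&:=\{0<\tau\le2\tau_*,\ \|Z\|\le\kappa\tau,\ \|U\|\le\delta_1,\ |\omega|\le H\tau\},\\
O&:=\{\tau_*<\tau<2\tau_*,\ \|Z\|<\kappa\tau,\ \|U\|<\tau_*,\ |\omega|<H\tau\}.
\end{align*}
In $\mathcal C$ we have $\tau\le\varrho\le2\tau$. Up to and including its first exit from $\mathcal C$, a run from $O$ therefore satisfies
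\begin{equation}\label{rate}
\tau_j\asymp(j+1/\tau_*)^{-1},\qquad\|U_j\|\le C\tau_*,\qquad|\omega_j|\le H\tau_j .
\end{equation}
It can exit only through $\|Z_j\|>\kappa\tau_j$. Let $j_e\le\infty$ be the exit index. Until then all iterates, including the odd ones, lie within $C\tau_*$ of $\bar\z$. For small $\tau_*$ they lie in $V$ and satisfy $|\Phi-\Phi(\bar\z)|<\delta_0$.

We claim that
\begin{equation}\label{compare}
2j_e\le K\le C(j_e+1/\tau_*).
\end{equation}
The first inequality has just been shown. For the second, let $j=j_e<\infty$, and consider indices $i\ge j$ before the exit from $\mathcal R$. By \eqref{basic} and the choice of $\delta_1$, we have $\|Z_i-Z_j\|\le\frac\kappa2(\tau_j-\tau_i)$. Hence $\|Z_i\|\ge\frac\kappa2(\tau_j+\tau_i)$, and so $\varrho_i\ge\kappa\tau_j/4$. It follows that $\tau_i-\tau_{i+1}\ge c(\tau_i^2+\tau_j^2)$. Thus at most $C/\tau_j$ indices have $|\tau_i|\le\tau_j$, and at most $C2^{-l}/\tau_j$ have $2^l\tau_j<|\tau_i|\le2^{l+1}\tau_j$. The run leaves $\mathcal R$ within $C/\tau_j$ further double steps, and \eqref{compare} follows from \eqref{rate}.

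If $m=1$, there is no variable $Z$, and $j_e=\infty$. By \eqref{basic} and \eqref{rate}, the run converges to a point of $\Sigma$. There $\nabla\Phi^TX=-\alpha^2\ne0$. All iterates have $\varrho>0$ and hence full rank. This proves the theorem for $m=1$, and we assume $m\ge2$ from now on.

\emph{Step 4: a run that stays in the sector.} Put $\zeta:=Z/\tau$. In $\mathcal C$, we rewrite \eqref{nf} with $\tau^2$ in place of $\varrho^2$, and with $\mathsf A,\mathsf B,\mathsf C$ smooth functions of $(\tau,\zeta,U,\omega)$. They have the same properties at $\tau=\omega=0$.

Fix initial values $(\tau_0,U_0,\omega_0)$ allowed in $O$. Given any sequence with $\|\zeta_j\|\le\kappa$, insert it in the recursions for $\tau,U,\omega$. The bounds \eqref{rate} still hold. With $\mathsf B^Z$ the $Z$-component of $\mathsf B$, define
\[
\tilde\zeta_j:=-\frac1{\tau_j}\sum_{i\ge j}\tau_i^2\,\mathsf B^Z(\tau_i,\zeta_i,U_i,\omega_i).
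\]
The terms of the sum are $O(\tau_i^3)$, so $\|\tilde\zeta_j\|\le C\tau_j\le\kappa/2$. The series converge uniformly, so the map $\zeta\mapsto\tilde\zeta$ is continuous in the product topology. The Schauder-Tychonoff theorem gives a fixed point. It yields a run $(\tau_j^*,Z_j^*,U_j^*,\omega_j^*)$ with $\|Z_j^*\|\le\kappa\tau_j^*/2$ for all $j$.

\emph{Step 5: separation of runs.} In $\mathcal C$, the functions $\mathsf B$, $\partial_\zeta\mathsf B$, and $\partial_\zeta\mathsf C$ are $O(\tau)$. Hence, in the variables $(\tau,Z,U,\omega)$, all first derivatives of $\tau^2\mathsf B$ are $O(\tau^2)$, and those of $\mathsf C$ are bounded. The $\tau$-derivative of $\tau^2\mathsf A$ is $\tau(2\mathsf A-\partial_\zeta\mathsf A\,\zeta)+O(\tau^2)$, which lies in $[c\tau,C\tau]$ for small $\kappa$. Its $Z$-derivative is $O(\tau)$, and its other derivatives are $O(\tau^2)$.

The set $\mathcal C$ is convex in these variables. Take two of its points, write $\Delta$ for differences, and let $\bar\tau$ be the mean of their $\tau$-coordinates. Integration along the segment gives
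\begin{align*}
|\Delta\tau'|&\le(1-c\bar\tau)|\Delta\tau|+C\bar\tau\|\Delta Z\|+C\bar\tau^2(\|\Delta U\|+|\Delta\omega|),\\
\|\Delta Z'-\Delta Z\|+\|\Delta U'-\Delta U\|&\le C\bar\tau^2(|\Delta\tau|+\|\Delta Z\|+\|\Delta U\|+|\Delta\omega|),\\
|\Delta\omega'|&\le\lambda_0|\Delta\omega|+C(|\Delta\tau|+\|\Delta Z\|+\|\Delta U\|).
\end{align*}
Compare the run of Step 4 with one whose initial point differs only in $Z$. Put $\Delta_0:=\|Z_0-Z_0^*\|$, $H_1:=2C/c$, and $H_2:=C(H_1+2)/(1-\lambda_0)$. By \eqref{rate}, $\sum_j\bar\tau_j^2=O(\tau_*)$. For small $\tau_*$, the three inequalities show by induction that
\[
|\Delta\tau_j|\le H_1\Delta_0,\qquad|\Delta\omega_j|\le H_2\Delta_0,\qquad\|\Delta Z_j-\Delta Z_0\|+\|\Delta U_j\|\le\Delta_0/2
\]
for all $j\le j_e$. In particular, $\Delta_0/2\le\|Z_j-Z_j^*\|\le3\Delta_0/2$.

If $j_e>j$, this gives $\Delta_0\le2\kappa(\tau_j+\tau_j^*)\le C(j+1/\tau_*)^{-1}$. Conversely, suppose that $\Delta_0\le c(j+1/\tau_*)^{-1}$ with $c$ small. For $i\le\min\{j,j_e\}$, we then have
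\[
\|Z_i\|\le\tfrac\kappa2(\tau_i+H_1\Delta_0)+\tfrac32\Delta_0<\kappa\tau_i,
\]
so $j_e>j$. Thus, for fixed $(\tau_0,U_0,\omega_0)$, the set $\{Z_0:j_e>j\}$ lies between two balls of $\R^{m-1}$ with radii of order $(j+1/\tau_*)^{-1}$. Fubini's theorem gives $\vol\{\z^0\in O:j_e>j\}\asymp j^{1-m}$. Together with \eqref{compare}, this completes the proof.
\end{proof}

\begin{cor}\label{random}
Let $M>N\ge2$ and $\epsilon>0$, and let $r$ be given by \eqref{norm}--\eqref{model} with $r^0$ smooth. Let $z^0$ be uniform in $\B$ and independent of $A$. Under rule (E),
\[
c\,k^{-(M-N-1)}\le\Pb(T>k)\le C\,k^{-\max\{M-2N+1,\,0\}}\qquad\text{for all }k\ge1 .
\]
For $N=2$, both exponents equal $M-3$.
\end{cor}
\begin{proof}
The upper bound is Theorem \ref{upper} if $M\ge2N$, and is trivial otherwise. For the lower bound, take Example \ref{ex} with $\bar\alpha=1/2$ and $R_0^2>2\epsilon$. Then $L$ is onto, $\rho$ is parallel to $q$, $\vartheta=5/4$, and $Y=\mathbf e_2$. So Assumption \ref{asm} holds. Apply Theorem \ref{passage} with a bounded $V$ on which $z\in\B$ and $\|\nabla\Phi\|>\epsilon$. The joint density of $(z^0,A)$ is bounded below on $V$.
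\end{proof}

\subsection{Application to bilevel programs}

The perturbation \eqref{model} does not respect the structure of \eqref{ups}. The next result shows that the tail also occurs within that structure, for a single program whose least-squares function is almost $\frac12\|z\|^2$.

\begin{thm}\label{bilevel}
For all $n,m\ge1$ and $0<\kappa<1$, there is a smooth program \eqref{bp} without constraint functions $G,g$ that has the following properties.
\begin{itemize}
\item[(a)] The function $f$ is strongly convex in $(x,y)$. The origin is the only local solution, the program is partially calm there, $\Upsilon(0)=0$, and $\nabla^2F(0)$ is positive definite.
\item[(b)] The function $\Phi=\frac12\|\Upsilon\|^2$ satisfies $\|\nabla^2\Phi-\mathrm{Id}\|\le\kappa$ on $\R^{n+m}$.
\item[(c)] Assumption \ref{asm} holds, without parameters, at a point $\bar z$ with $\|\bar z\|=\|\nabla\Phi(\bar z)\|=1$.
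\end{itemize}
Consequently, if $z^0$ is uniform in $2\B$ and $\epsilon\le1/2$, Algorithm \ref{alg} with rule (E) makes more than $k$ steps with probability at least $c\,k^{1-m}$. Such a bound also holds for every smooth system that is sufficiently $C^2$-close to $\Upsilon$ near $\bar z$.
\end{thm}
\begin{proof}
Let $\chi$ be smooth, supported in $(1/2,3/2)$, and equal to $1$ near $1$. For small $\mu>0$, put
\[
\Psi(s):=\chi(1+s/\mu)\big(\mu s-\tfrac12s^2+\tfrac14\mu s^3\big),\qquad F_0:=\tfrac12\|x\|^2+\chi(y_1)\Psi(x_1).
\]
Both $\Psi$ and $\Psi'$ are $O(\mu)$. Define $Q(x_1,y_1):=y_1$ for $y_1\le1/2$, and
\[
Q:=\big(x_1^2+y_1^2-(\partial_{x_1}F_0)^2-(\partial_{y_1}F_0)^2\big)^{1/2}\qquad\text{for }y_1>1/2 .
\]
The radicand differs from $y_1^2$ by a compactly supported function that is $O(\mu)$ together with its $y_1$-derivative. Fix $\mu$ so small that $Q$ is smooth and $\partial_{y_1}Q\ge1/2$. Set
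\[
f:=\int_0^{y_1}Q(x_1,s)\,ds+\frac12\sum_{i\ge2}y_i^2+C_1\|x\|^2 .
\]
The integral has bounded second derivatives, so $f$ is strongly convex for large $C_1$. The lower-level solution is $y=0$ for every $x$. By construction,
\begin{equation}\label{round}
\|\nabla F_0\|^2+\|\nabla_yf\|^2=\|x\|^2+\|y\|^2 .
\end{equation}

Let $\bar z:=(0,\mathbf e_1)$. Choose a smooth, compactly supported $F_1$ that vanishes on $\{y=0\}$, equals $\frac12\|y\|^2$ near $0$, and equals $\frac12x_1\|y-\mathbf e_1\|^2+y_1-1$ near $\bar z$. Put $F:=F_0+\iota F_1$ with $\iota>0$ small. Then \eqref{round} gives (b). Since $F(x,0)=\frac12\|x\|^2$, the origin is the only local solution. Near the origin, $F=\frac12\|x\|^2+\frac\iota2\|y\|^2$. So the origin is an unconstrained local minimizer of $F$, which implies partial calmness, and (a) follows.

Near $\bar z$ we have $\partial_{x_i}F=x_i$ for $i\ge2$, and
\begin{gather*}
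\partial_{x_1}F=\mu(1+\tfrac34x_1^2)+\tfrac\iota2\|y-\mathbf e_1\|^2,\qquad\nabla_yF=\iota x_1(y-\mathbf e_1)+\iota\mathbf e_1,\\
\nabla_yf=(Q,y_2,\dots,y_m),\qquad Q^2=x_1^2+y_1^2-\mu^2(1+\tfrac34x_1^2)^2 .
\end{gather*}
Thus the kernel of $J(\bar z)$ is spanned by $e=\partial_{x_1}$, and $W$ is the coordinate space of the components $(\partial_{x_1}F,\nabla_yF)$. Direct calculation gives
\begin{gather*}
L(\dot x,\dot y)=(\tfrac32\mu\dot x_1,\iota\dot y),\qquad q=(\tfrac32\mu,0),\qquad\rho=(\mu,\iota\mathbf e_1),\qquad b=\tfrac32\mu^2,\qquad h=1,\\
\alpha^2=1-\mu^2,\qquad X=-\alpha^2\partial_{y_1},\qquad\varkappa=(1-b)\partial_{y_1},\qquad\nabla\Phi=\partial_{y_1}.
\end{gather*}
Hence $L$ is onto, $\vartheta=3/2$, $Y=-\alpha^2\partial_{y_1}$, and $LY\notin\R q$. Also $\sin^2\angle(\rho,q)=\iota^2/(\mu^2+\iota^2)<1/8$ for small $\iota$. This proves (c), and Theorem \ref{passage} gives the probability bound.

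Finally, a $C^2$-small change of the system is a $C^1$-small change of the submersion $\bar\Pi\xi$. The changed system therefore has a singular point near $\bar z$, at which its Jacobian has rank $N-1$. At such points the quantities in Assumption \ref{asm} depend continuously on $(r,J,\nabla^2r)$, so the assumption persists.
\end{proof}

By (a), the origin meets the hypotheses of the optimality, nonsingularity, and convergence theorems in \cite[Sections 2 and 3]{FTZ}. The conditions on constraints are vacuous. The delayed runs have full-rank Jacobians throughout the delay, so replacing the ordinary Gauss-Newton direction by the Moore-Penrose direction does not shorten it.

\subsection{Final comments}

For the worst starting point, \eqref{law} determines the tail exponent in all dimensions $M>N\ge2$ and for all three line searches. The statement counts steps taken in a ball and concerns stationarity of $\Phi$, which need not mean $r=0$. The constant in the lower bound depends on $r^0$, $\eta$, and $\epsilon$, and can be very small. Only the dependence on $k$ is claimed to be sharp.

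For a random starting point and exact line search, we have determined the exponent globally when $N=2$, and locally under Assumption \ref{asm} in every dimension. For $N\ge3$, the gap in Corollary \ref{random} remains open. Closing it would require control of singular points with $\vartheta<1$, where the cycle of Step 2 is unstable, and of points of higher corank. Our results concern line searches, whereas the experiments in \cite{FTZ} use unit steps, so we do not claim that this mechanism caused the singularities reported there.

\end{document}
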